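# Risk Ratios of Shrinkage Estimators that Find the Zeros of a Normal Mean: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi_n^2$ be independent, with $\sigma$ unknown, and put $c=\|\theta\|^2/(p\sigma^2)$. Hamdaoui and Mezouar (2017) studied shrinkage estimators whose risk ratio to $X$ tends to $c/(1+c)$, and proposed an extension to sparse minimax estimators. We determine how far such an extension can go. We require a risk ratio of at most $(c+\eta)/(1+c)$ at every parameter, where $0<\eta\le1$. We also require exact recovery of the zero coordinates with probability tending to one as $p\to\infty$, uniformly over means with at least $k$ zeros ($3\le k\le p/2$) whose other coordinates have modulus at least $\mu\sigma$. We prove that $\min(k,\eta n,\eta p)\to\infty$ is necessary. Under this condition, the sharp threshold for $\mu$, up to a factor $1+o(1)$, is
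$$\max\Big\{\sqrt{8\log p},\ \sqrt{\pi e/2}\,(p/\eta)^{1/(k-2)}\Big\}.$$
The lower bound covers all estimators. The upper bound is attained by an explicit estimator depending on $k$, $\mu$ and $\eta$.

**Keywords:** James-Stein Estimator, Minimaxity, Risk Ratio, Support Recovery, Unknown Variance

## Introduction

Since Stein (1956) and James and Stein (1961), it has been known that shrinkage improves on the maximum likelihood estimator of a normal mean in dimension $p\ge3$. Shrinkage is also used to select a model, by estimating some coordinates as exactly zero. This paper asks when one estimator can do both jobs.

We observe independent variables $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_n$. The risk of an estimator $\delta=\delta(X,S^2)$ is
$$R(\delta,\theta)=E\|\delta-\theta\|^2,$$
so that $R(X,\theta)=p\sigma^2$. We write $c=\|\theta\|^2/(p\sigma^2)$ and $s=S/\sqrt{n+2}$. The James-Stein estimator is
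$$\delta^{JS}=\Big(1-\frac{(p-2)s^2}{\|X\|^2}\Big)X. \tag{1.1}$$

Casella and Hwang (1982) showed, for known variance, that the James-Stein risk ratio tends to $c/(1+c)$ when $p\to\infty$ with $c$ fixed. Hamdaoui and Benmansour (2015) and Hamdaoui and Mezouar (2017) treated unknown variance, with $n,p\to\infty$. For estimators $(1-\varphi(S^2,\|X\|^2))X$, they identified $c/(1+c)$ as a limiting lower bound and gave conditions for attaining it. These estimators need not be minimax, and they set either all coordinates to zero or none. The 2017 paper closes by proposing an extension to the estimators of Maruyama (2014).

Zhou and Hwang (2005) and Maruyama (2014) constructed minimax estimators that set some coordinates to zero and keep the others. They do not identify the true zeros with high probability (Remark 3.6).

Yang (2005) and Leeb and Pötscher (2008) proved that, in fixed dimension, consistent model selection makes the maximal risk ratio diverge. Without any risk constraint, the signal strength needed for exact recovery in high dimension is known (Butucea et al., 2018). Ndaoud (2018) related recovery to minimax estimation over sparse classes. The constraint studied here is different, since it is an exact inequality on the whole parameter space.

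For $0<\eta\le1$, let $\mathcal D(\eta)$ be the class of all estimators such that
$$\frac{R(\delta,\theta)}{R(X,\theta)}\le\frac{c+\eta}{1+c}\qquad\text{for every }(\theta,\sigma). \tag{1.2}$$
Thus $\mathcal D(1)$ is the class of minimax estimators, and $\eta$ measures the distance to the limit $c/(1+c)$. It is a frequentist analogue of the relative savings loss of Efron and Morris (1973).

Put $Z(\theta)=\{i:\theta_i=0\}$ and, for $3\le k\le p/2$ and $\mu>0$,
$$\Theta(k,\mu)=\{(\theta,\sigma):\ |Z(\theta)|\ge k,\ \ |\theta_i|\ge\mu\sigma\text{ for }i\notin Z(\theta)\},$$
$$\alpha(\delta)=\sup_{\Theta(k,\mu)}P\big(Z(\delta)\ne Z(\theta)\big).$$
The numbers $n,k,\mu,\eta$ may depend on $p$, and limits are taken as $p\to\infty$. We show that $\alpha(\delta)\to0$ within $\mathcal D(\eta)$ requires $\min(k,\eta n,\eta p)\to\infty$, and that the critical value of $\mu$ is then
$$\mu^*=\max\Big\{\sqrt{8\log p},\ \sqrt{\frac{\pi e}{2}}\Big(\frac p\eta\Big)^{1/(k-2)}\Big\}. \tag{1.3}$$
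The first term is the usual recovery threshold. The second is the price of the risk constraint and is, to our knowledge, new.

In Section 2 we give three risk calculations. In Section 3 we prove the lower bounds and construct the matching estimator. We end with some values of (1.3).

## Preliminaries

Write $B(x)=(p-2)/\|x\|^2$ and $g(x)=-B(x)x$, so that $\delta^{JS}=X+s^2g(X)$.

### Lemma 2.1

*We have $R(\delta^{JS},\theta)=\sigma^2(p-G)$, where*
$$G=\frac n{n+2}\,\sigma^2E\|g(X)\|^2\ \ge\ \frac{p\,(1-2/n-4/p)}{1+c}.$$

The equality is due to James and Stein (1961). The inequality follows from Jensen's inequality, since $E\|X\|^2=p\sigma^2(1+c)$.

### Lemma 2.2

*Let $V>1$ and $\rho=1-1/V$. Let $Q$ be the law of the data when $\sigma=1$ and $\theta\sim N_p(0,(V-1)I_p)$. Every $\delta\in\mathcal D(\eta)$ satisfies*
$$E_Q\|\delta-\rho X\|^2\le\eta p/V.$$

**Proof:** The posterior mean is $\rho X$, so the average risk of $\delta$ is $p\rho+E_Q\|\delta-\rho X\|^2$. The right side of (1.2) is concave in $c$, and $Ec=V-1$. Hence the average risk is at most $p(V-1+\eta)/V=p\rho+\eta p/V$. ∎

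The same argument shows that no estimator satisfies (1.2) with $\eta\le0$.

The next lemma deals with the unknown variance without differentiating in $S$. We call a bounded measurable map $f:\mathbb R^p\to\mathbb R^p$ a *shrinking field* if:

- $f_i(x)=-\gamma_i(x)x_i$, where $\gamma_i\ge0$ is bounded and depends only on $|x_1|,\dots,|x_p|$;
- $f_i$ is Lipschitz in $x_i$, uniformly in the other coordinates.

No continuity in the other coordinates is required.

### Lemma 2.3

*Let $\zeta>0$, $A=1+\zeta$ and $\beta=\zeta(n+2)$. Suppose that a shrinking field satisfies*
$$A\|f\|^2+2A^2\langle g,f\rangle+2\operatorname{div}f\le\lambda\|g\|^2\quad\text{a.e.} \tag{2.1}$$
*Define*
$$\Gamma_i=AB(X/s)+\int_1^\infty r^{-2}\gamma_i\Big(\frac X{rs}\Big)\,\beta r^{-\beta-1}dr,\qquad \kappa_i=\frac{s^2}{\|X\|^2}\,1\{|X_i|>\mu s/2\},$$
$$\delta_i=\max(1-\Gamma_i,\kappa_i)\,X_i. \tag{2.2}$$
*Then, for every $(\theta,\sigma)$,*
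$$R(\delta,\theta)/\sigma^2\le p-\big(1-\zeta^2-\lambda-(p-2)^{-2}\big)G.$$

**Proof:** By scale equivariance, take $\sigma=1$. Let $r$ be independent of the data, with density $\beta r^{-\beta-1}$ on $[1,\infty)$. Put $u=rs$ and $f_u(x)=u^{-1}f(x/u)$. Since $g(x)=u^{-1}g(x/u)$, the field $f_u$ also satisfies (2.1).

The vector $\tilde\delta$ with coordinates $(1-\Gamma_i)X_i$ is the average over $r$ of $X+s^2\{Ag(X)+f_u(X)\}$. Apply Jensen's inequality and the integration by parts identity of Stein (1981). Since $Es^2=Es^4=n/(n+2)$,
$$R(\tilde\delta,\theta)\le p-(1-\zeta^2)G+E\Big[s^4\big(\|f_u\|^2+2A\langle g,f_u\rangle\big)+2s^2\operatorname{div}f_u\Big], \tag{2.3}$$
with the fields evaluated at $X$. All terms are integrable because $u\ge s$.

Given $u=u_0$, the law of $s$ is its original law reweighted by $s^\beta1\{s\le u_0\}$. Truncating a variable from above lowers its mean, so
$$\frac{E[s^4\mid u=u_0]}{E[s^2\mid u=u_0]}=\frac{E[s^{\beta+4};\,s\le u_0]}{E[s^{\beta+2};\,s\le u_0]}\le\frac{Es^{\beta+4}}{Es^{\beta+2}}=\frac{n+2+\beta}{n+2}=A.$$
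The coefficient of $s^4$ in (2.3) is a nonnegative function of $(X,u)$, and $X$ is independent of $(s,u)$. We may therefore replace $s^4$ by $As^2$. By (2.1), the last expectation in (2.3) is at most $\lambda G$.

It remains to compare $\delta$ with $\tilde\delta$, as in Theorem 4 of Zhou and Hwang (2005). Put $M=1-\Gamma_i$ and $M'=\max(M,\kappa_i)$. The difference $M'-M$ is nonnegative and even in $X_i$, so $E[(M'-M)\theta_iX_i]\ge0$. Also $M'^2\le M^2+\kappa_i^2$. Therefore
$$R(\delta,\theta)-R(\tilde\delta,\theta)\le E\sum_i\kappa_i^2X_i^2\le E\frac{s^4}{\|X\|^2}=\frac G{(p-2)^2}.\qquad∎$$

## Main Results

### Lower Bounds for All Estimators

### Theorem 3.1

*Let $3\le k\le p/2$, $0<\eta\le1$ and $\delta\in\mathcal D(\eta)$.*

*(i) For every $\mu>0$,*
$$\alpha(\delta)\ge\tfrac1{16}\exp\{-9\min(k,\eta n,\eta p)\}.$$

*(ii) If $k\to\infty$ and $\limsup\mu/\mu^*<1$, then $\alpha(\delta)\to1$.*

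**Proof of (i):** For two laws $P,Q$ and an event $\Omega$, the data processing inequality gives $Q(\Omega)\log(1/P(\Omega))\le \mathrm{KL}(Q\|P)+\log2$. Thus
$$Q(\Omega)\ge\tfrac14\quad\Longrightarrow\quad P(\Omega)\ge\tfrac1{16}e^{-4\mathrm{KL}(Q\|P)}. \tag{3.1}$$

Apply Lemma 2.2 with $V=1+3\sqrt\eta$. Under $Q$, the variable $W=\|X\|^2/V$ is $\chi_p^2$, and the lemma gives $E_Q[W;\delta=0]\le p/9$. By Schwarz's inequality,
$$Q(\delta\ne0)\ge\frac{(8p/9)^2}{p(p+2)}>\frac14.$$
The parameters $(0,1)$ and $(0,\sqrt V)$ both belong to $\Theta(k,\mu)$. The divergences of $Q$ from their laws are, respectively,
$$\frac p2(V-1-\log V)\le\frac{9\eta p}4,\qquad \frac n2\Big(\frac1V-1+\log V\Big)\le\frac{9\eta n}4.$$
So (3.1) gives the bounds involving $\eta p$ and $\eta n$.

For the bound involving $k$, let $\sigma=1$ and $Z=\{1,\dots,k\}$. Now let $Q$ be the law of the data when the $\theta_i$ are independent, $N(0,3)$ on $Z$ and $N(0,L^2)$ elsewhere. We let $L\to\infty$ with $p$ fixed. Since $\delta$ is minimax, the decomposition used in Lemma 2.2 gives
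$$E_Q\|\delta_Z-\tfrac34X_Z\|^2\le k/4+o(1).$$
With $W=\|X_Z\|^2/4\sim\chi_k^2$, this yields $E_Q[W;\delta_Z=0]\le k/9+o(1)$. As before, $Q(\delta_Z\ne0)\ge1/4$ for large $L$.

Define $P$ like $Q$, but with $\theta_Z=0$. Then $\mathrm{KL}(Q\|P)\le9k/4$. The prior defining $P$ gives $\Theta(k,\mu)$ probability tending to one, so $P(\delta_Z\ne0)\le\alpha(\delta)+o(1)$. We conclude by (3.1).

**Proof of (ii):** Since $\alpha(\delta)$ is nonincreasing in $\mu$, we may assume $\mu=(1-\varepsilon)\mu^*$ for a fixed $\varepsilon\in(0,1)$. In particular $\mu\to\infty$. Passing to subsequences, we may assume that the same term always attains the maximum in (1.3). Take $\sigma=1$.

If it is the first term, the standard argument applies. Let $\lfloor p/2\rfloor$ coordinates of $\theta$ be independent and uniform on $\{0,\mu\}$, and let the rest be zero. With $\Phi$ the standard normal distribution function, the Bayes rule recovers $Z(\theta)$ with probability $\Phi(\mu/2)^{\lfloor p/2\rfloor}$. This tends to zero, because $1-\Phi(\mu/2)=p^{-(1-\varepsilon)^2+o(1)}$.

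Suppose it is the second term. Take $Q$ as in Lemma 2.2, with
$$V=1+L^2,\qquad L=\sqrt{2/\pi}\;\mu p/k .$$
Under this prior, $P(|\theta_i|<\mu)\le k/p$.

For each set $Z$ of size $k$, let $P_Z$ be the law of the data when $\theta_Z=0$ and the other coordinates are independent $N(0,L^2)$ variables conditioned on $|\theta_i|\ge\mu$. This prior is carried by $\Theta(k,\mu)$. Comparing densities coordinate by coordinate gives
$$dQ\ge(1-k/p)^{p-k}\,V^{-k/2}\,e^{\rho\|X_Z\|^2/2}\,dP_Z .$$

Put $k'=k-k^{2/3}$. The events
$$\Omega_Z=\{Z(\delta)=Z,\ \|X_Z\|^2\ge k'\}$$
are disjoint, and $P_Z(\Omega_Z)\ge\pi_0:=1-\alpha(\delta)-P(\chi^2_k<k')$. On each of them $\|\delta-\rho X\|^2\ge\rho^2k'$. Summing over $Z$ in Lemma 2.2, we obtain
$$\frac{\eta p}V\ge\rho^2k'\binom pk(1-k/p)^{p-k}\,V^{-k/2}e^{\rho k'/2}\,\pi_0 .$$

Stirling's bounds give $\binom pk(1-k/p)^{p-k}\ge(p/k)^k/\sqrt{8k}$. Since $L\to\infty$, we have $\rho\to1$ and $V^{(k-2)/2}=e^{o(k)}L^{k-2}$. Hence
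$$\pi_0\le e^{o(k)}\,\eta p\,L^{k-2}\Big(\frac kp\Big)^ke^{-k/2}=e^{o(k)}\,\frac\eta p\Big(\frac\mu{\sqrt{\pi e/2}}\Big)^{k-2}=e^{o(k)}(1-\varepsilon)^{k-2}\to0 .$$
Since $P(\chi_k^2<k')\to0$, it follows that $\alpha(\delta)\to1$. ∎

### An Estimator Attaining the Bounds

### Theorem 3.2

*Let $3\le k\le p/2$ and $0<\eta\le1$. Assume that*
$$\min(k,\eta n,\eta p)\to\infty\qquad\text{and}\qquad\liminf\mu/\mu^*>1 .$$
*Then there are estimators $\delta$ of the form (2.2) such that $\delta\in\mathcal D(\eta)$ for all large $p$ and $\alpha(\delta)\to0$.*

We use a field $f=v+w$. The field $v$ removes the small coordinates when they jointly look like noise. Its cost is spread almost uniformly over a cube, and this produces the constant $\sqrt{\pi e/2}$. The field $w$, a version of the truncated shrinkage of Stein (1981), pays that cost.

**Proof:** Fix $0<\varepsilon\le1/100$ such that $\mu\ge(1+10\varepsilon)\mu^*$ for large $p$. Set
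$$\zeta=\sqrt\eta/100,\qquad K=10/\varepsilon,\qquad J=\lceil p^{\varepsilon^2}\rceil .$$
Then $\zeta^2\min(n,p)\to\infty$. All inequalities below hold for large $p$, uniformly in $x$ and $\theta$.

**Step 1: Two profiles.** A *profile* consists of numbers $t,\tau>0$ and odd functions $b,y$ on $(-t,t)$ such that $b(t-)=0$ and, for almost every $z\in[0,t)$,
$$0\le b\le z\le y,\qquad 0\le by'\le y,\qquad 1-y^2/\tau^2\le b'\le1 . \tag{3.2}$$

*Profile I.* Take $t=(1-2\varepsilon)\mu$ and $\tau=t\sqrt{2/\pi}$. Define $y=y(z)$ and $b=b(z)$ by
$$z=\int_0^{y}e^{-u^2/(2\tau^2)}du,\qquad b=y\,e^{-y^2/(2\tau^2)} .$$
Then $y\to\infty$ as $z\uparrow t$. Also $by'=y$ and $b'=1-y^2/\tau^2$, so (3.2) holds.

*Profile II.* Take $t=\mu/2$, $\tau^2=\varepsilon t^2/3$ and $t_1=t/(1+\varepsilon)\ge\sqrt{2\log p}$. For $z\ge0$, put $y(z)=z$ and $b(z)=z-H(z)$, where
$$H(z)=t\,\frac{(F(z)-F(1))_+}{F(t)-F(1)},\qquad F(z)=\log\big(1+e^{(z^2-t_1^2)/3}\big).$$
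The function $H$ is convex and nondecreasing, with $H(0)=0$ and $H(t)=t$. Thus $0\le b\le z$. Moreover,
$$F(t)-F(1)\ge\varepsilon t^2/2,\qquad F'(z)\le\tfrac23z\min(1,F(z)).$$
On $[1,t/2]$ we have $F\le e^{-t^2/5}$, so $\min(1,F(z))\le2z/t$ on $[1,t]$. Hence $H'\le z^2/\tau^2$, and (3.2) holds.

The same bounds give $H'\le\frac23zH+\frac4{3\varepsilon}F(1)$, where $F(1)\le2p^{-2/3}$. Also $H=0$ on $[0,1]$ and $H(t_1)\to0$. Therefore Profile II satisfies
$$b'(z)-Bzb(z)\ge1-Bz^2-p^{-1/2}\quad\text{for every number }B\ge\tfrac23, \tag{3.3}$$
$$b(z)\ge(1-\varepsilon)z\quad\text{for }0\le z\le t_1. \tag{3.4}$$

In both profiles $t<\mu$, and $\tau$ is a constant multiple of $\mu$, so $\tau\to\infty$.

**Step 2: The field $v$.** Let $M_j(x)$ be the $j$-th smallest of the $|x_i|$. At the point $x$, use Profile I if $M_J>2\mu$ and Profile II otherwise. Put
$$I=\{i:|x_i|<t\},\quad m=|I|,\quad q=\sum_{i\in I}y(x_i)^2,\quad T=\sum_{i\notin I}x_i^2,\quad d=1-\frac p{m+T}.$$
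Since $T\ge(p-m)t^2$,
$$0\le d<1,\qquad\text{and}\qquad d\ge\tfrac12\ \text{ or }\ m\ge p/2. \tag{3.5}$$
Under Profile I, $m<J<p/2$.

Call $x$ *active* if $m\ge k$ and $d\ge\zeta/2$. At inactive points set $v=0$. At active points, $dm\ge\min(k/2,\zeta p/4)\to\infty$, and we define
$$q_0=(1+\varepsilon d)m,\qquad q_1=(1-\varepsilon)m\tau^2,\qquad D(q)=m-2-q/\tau^2,$$
$$h(q)=\exp\Big(-\int_{q_0}^{\min(q,q_1)}\frac{D(z)}{2z}\,dz\Big),\qquad \phi(q)=\min\big\{1.2\,d\,q,\ K\log(1+h(q))\big\}.$$
With $a(q)=\phi(q)/q$ and $a(0)=1.2d$, set
$$v_i=-a(q)\,b(x_i)\quad(i\in I),\qquad v_i=0\quad(i\notin I).$$

For $q\le q_1$ we have $D\ge\varepsilon m-2\ge32K$. In particular $h$ and $a$ are nonincreasing. Call the two terms in $\phi$ the linear and logarithmic branches. For $q\ge q_0$, the logarithmic branch applies and $\phi\le K$. On $[m,q_0]$ we have $D(z)/(2z)\ge0.4$, so $K\log h\ge2dm$ at $q=(1+\varepsilon d/2)m$. Consequently,
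$$a(q)=1.2\,d\qquad\text{for }q\le(1+\varepsilon d/2)m. \tag{3.6}$$
On the linear branch $a'=0$. On the logarithmic branch $q\ge m$, and so
$$0\le-2qa'=2a-2\phi'\le2.4+K\le1.01K. \tag{3.7}$$

To see that $v$ is a shrinking field, fix all coordinates except $x_i$. The profile does not change while $|x_i|\le\mu$, and $I,m,T,d$ do not change while $|x_i|<t$. The component $v_i$ tends to zero as $|x_i|\uparrow t$ and vanishes beyond. Its derivative in $x_i$ is $-ab'-2a'byy'$, which is bounded by (3.2), (3.7) and the boundedness of $\phi$. The remaining requirements are immediate. Note also that $\operatorname{div}v=0$ at almost every inactive point.

### Lemma 3.3

*At almost every active point, with $B=B(x)$,*
$$\mathcal E:=\tfrac54\|v\|^2+2\langle g,v\rangle+2\operatorname{div}v\le60KB+\Delta,\qquad \Delta=\frac{4K}{\tau^2}\Big(\frac{(1+2\varepsilon)\sqrt e}\tau\Big)^{m-2}.$$

**Proof:** By (3.2) and $a'\le0$,
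$$\|v\|^2\le\frac{\phi^2}q,\qquad\langle g,v\rangle=aB\sum_{i\in I}x_ib(x_i)\le B\phi,$$
$$\operatorname{div}v\le-a\sum_{i\in I}b'(x_i)-2qa'\le-\frac{D\phi+2q\phi'}q. \tag{3.8}$$

*Case 1: $q>q_1$.* Here $\phi'=0$, so $\operatorname{div}v\le\phi/\tau^2$. Also $\|v\|^2\le K\phi/q_1\le\phi/\tau^2$, and
$$\phi\le Kh(q_1)\le K\Big(\frac{q_0}{q_1}\Big)^{(m-2)/2}e^{(1-\varepsilon)m/2}\le K\Big(\frac{(1+2\varepsilon)\sqrt e}\tau\Big)^{m-2}.$$
Hence $\mathcal E\le2KB+\Delta$.

*Case 2: $q<q_1$, the branch is logarithmic and $\phi\le30K$.* Put $\ell=\phi/K$. Since $2qh'=-Dh$ and $e^{-\ell}\ge(2-\ell)/(2+\ell)$,
$$D\phi+2q\phi'=KD(\ell-1+e^{-\ell})\ge\frac{D\phi^2}{2K+\phi}\ge\phi^2 .$$
Hence $\mathcal E\le2B\phi\le60KB$.

*Case 3: the branch is linear, or $\phi>30K$.* Now $\|x_I\|^2\le q\le q_0$. It follows that
$$B\ge0.98(1-d),\qquad B\|x_I\|^2\le\frac{pq_0}{q_0+T}\le(1-d)q_0\le m-0.99\,dm. \tag{3.9}$$
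We claim that
$$U:=\sum_{i\in I}\big(b'(x_i)-Bx_ib(x_i)\big)\ge0.9\,dm .$$
If $d\ge1/4$, then (3.2) and (3.9) give $U\ge0.99dm-q_0/\tau^2$, which suffices. If $d<1/4$, then $m\ge p/2$, Profile II is in use and $B\ge2/3$. In that case (3.3) gives $U\ge0.99dm-mp^{-1/2}$. This suffices because $d\ge\zeta/2$ and $\zeta\sqrt p\to\infty$.

Since $\phi\le1.212\,dm$, the first inequality in (3.8) now yields
$$\mathcal E\le a\big(\tfrac54\phi-2U\big)-4qa'\le-0.28\,adm-4qa'.$$
On the linear branch this is negative. On the logarithmic branch, $-4qa'\le2.02K$ by (3.7), and $am=\phi m/q\ge29K$. So $\mathcal E\le0$ if $d\ge1/2$. If $d<1/2$, then $B\ge0.49$ and $\mathcal E\le2.02K\le60KB$. ∎

**Step 3: The risk.** Let $w=w^{(3)}+w^{(J)}$, where
$$w^{(j)}_i(x)=-\frac{\zeta^2}{4p}\,\frac{\operatorname{sign}(x_i)\min(|x_i|,M_j)}{\mu^2+M_j^2}.$$
These are shrinking fields. Consider the derivative of the last fraction in $x_i$. It equals $1/(\mu^2+M_j^2)$ for the $j-1$ coordinates of smallest modulus, is at least $-1/(\mu^2+M_j^2)$ for the $j$-th, and is zero for the others. Thus
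$$\operatorname{div}w^{(j)}\le-\frac{(j-2)\zeta^2}{4p(\mu^2+M_j^2)},\qquad\|w^{(j)}\|^2\le\frac{\zeta^4}{16p(\mu^2+M_j^2)},$$
and therefore
$$2\zeta^{-2}\|w\|^2+2\operatorname{div}w\le-\sum_{j\in\{3,J\}}\frac{(j-2)\zeta^2}{4p(\mu^2+M_j^2)}. \tag{3.10}$$

We check that the sum in (3.10) exceeds $\Delta$ at active points.

Under Profile I, the assumption on $\mu$ gives
$$(1+2\varepsilon)\sqrt e/\tau\le(1-\varepsilon)(\eta/p)^{1/(k-2)}.$$
Since $m\ge k\to\infty$, we get $\Delta=o(\eta/(p\mu^2))$. As $M_3\le\mu$, the term $j=3$ is at least $\zeta^2/(8p\mu^2)$, which is larger.

Under Profile II,
$$(1+2\varepsilon)\sqrt e/\tau\le\mu^{-(1-\varepsilon^2/4)}\le(\eta/p)^{(1-\varepsilon^2/4)/(k-2)}.$$
Since $p/\eta\le p^2$, we get $\Delta=O\big(p^{\varepsilon^2/2}\eta/(p\mu^2)\big)$. As $M_J\le2\mu$, the term $j=J$ is at least $(J-2)\zeta^2/(20p\mu^2)$, which is again larger.

Now put $f=v+w$ and $A=1+\zeta\le1.01$. We use the elementary bounds
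$$\|f\|^2\le1.1\|v\|^2+11\|w\|^2,$$
$$2(A^2-1)\langle g,v\rangle\le0.1\|v\|^2+41\zeta^2\|g\|^2,\qquad 2A^2\langle g,w\rangle\le\zeta^2\|g\|^2+A^4\zeta^{-2}\|w\|^2 .$$
They show that the left side of (2.1) is at most
$$\mathcal E+\big(2\zeta^{-2}\|w\|^2+2\operatorname{div}w\big)+42\zeta^2\|g\|^2\le60KB+42\zeta^2\|g\|^2\le43\zeta^2\|g\|^2 .$$
The last step uses $B=\|g\|^2/(p-2)$ and $\zeta^2p\to\infty$.

Let $\delta$ be the estimator (2.2) built from $f$. By Lemmas 2.1 and 2.3, it belongs to $\mathcal D(\eta)$ as soon as
$$44\zeta^2+(p-2)^{-2}+2/n+4/p\le\eta .$$
This holds for large $p$.

**Step 4: Recovery of the zeros.** By equivariance, take $(\theta,1)\in\Theta(k,\mu)$. Write
$$Z=Z(\theta),\qquad Z'=\{i:|\theta_i|\le3\mu/2\},\qquad\xi=X-\theta .$$
Choose $\omega\to0$ with $\omega^2\min(k,\zeta^2n,\zeta^2p)\to\infty$. By Chebyshev's inequality and the normal tail bound, the following hold together with probability tending to one, uniformly in $\theta$:

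- $|s-1|\le\omega\zeta$ and $\big|\|\xi_Z\|^2-|Z|\big|\le\omega\min(|Z|,\zeta p)$;
- $\max_i|\xi_i|\le\sqrt{2\log p}\le\mu/(2+20\varepsilon)$;
- if $|Z'|<J$, then $\max_{i\in Z'}|\xi_i|\le\sqrt{2\log J}\le\varepsilon\mu$.

We work on this event. Then $\kappa_i>0$ exactly when $i\notin Z$. By (2.2), it is enough to prove that $\Gamma_i\ge1$ for $i\in Z$.

Let $1\le r\le1+\omega\zeta$, $u=rs=1+o(\zeta)$ and $x=X/u$. This range of $r$ has mass $1-(1+\omega\zeta)^{-\beta}\to1$ under the density $\beta r^{-\beta-1}$.

If Profile II is used at $x$, then $|x_i|\le t_1$ on $Z$ and $|x_i|\ge t$ off $Z$.

Suppose Profile I is used. Since $|x_i|\le2\mu$ on $Z'$, we must have $|Z'|<J$. Hence $|x_i|\ge t$ off $Z$ and $|x_i|\le1.4\varepsilon\tau$ on $Z$. The latter gives $|y(x_i)|\le2\varepsilon\tau$, and so
$$e^{-2\varepsilon^2}|y(x_i)|\le|b(x_i)|\le|x_i|\le|y(x_i)|\qquad(i\in Z). \tag{3.11}$$

In both cases $I=Z$. By (3.4) and (3.11), $|b(x_i)|\ge(1-\varepsilon)|x_i|$ on $Z$. Since $m+T\ge p$,
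$$\|X\|^2=\|\xi_Z\|^2+u^2T=(m+T)(1+o(\zeta)),$$
and therefore
$$\hat B:=B(X/s)=(1-d)(1+o(\zeta)).$$

If $A\hat B\ge1$, then $\Gamma_i\ge1$ at once. Otherwise $1-\hat B>\zeta/A$, so
$$d=(1+o(1))(1-\hat B)\ge\zeta/2$$
and $x$ is active. By (3.5), $\min(m,\zeta p)\le4dm$. Hence $\|x_Z\|^2=m+o(dm)$.

Under Profile II, $q=\|x_Z\|^2$. Under Profile I, $d\ge1/2$ and $q\le e^{4\varepsilon^2}\|x_Z\|^2$. In both cases $q\le(1+\varepsilon d/2)m$, so (3.6) gives $\gamma_i(x)\ge1.2(1-\varepsilon)d$ on $Z$. These estimates are uniform in $r$. Integrating over its range,
$$\Gamma_i\ge\hat B+1.1(1-\hat B)\ge1\qquad(i\in Z).$$
This completes the proof of Theorem 3.2. ∎

### Example 3.4

Let $n,k\to\infty$ at arbitrary rates, with $k\le p/2$, and suppose that
$$\liminf\frac{\mu}{\max\{\sqrt{8\log p},\ \sqrt{\pi e/2}\;p^{1/(k-2)}\}}>1 .$$
Take $\eta=\min(n,k)^{-1/2}$. Then $\eta^{1/(k-2)}\to1$, and Theorem 3.2 applies. The resulting estimators are minimax for large $p$, have $\alpha(\delta)\to0$, and satisfy
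$$\limsup\frac{R(\delta,\theta)}{R(X,\theta)}\le\frac{c_0}{1+c_0}\qquad\text{whenever }\frac{\|\theta\|^2}{p\sigma^2}\to c_0 .$$
By Theorem 3.1 with $\eta=1$, minimaxity alone already forces $n,k\to\infty$ and the same threshold. Reaching the limit $c/(1+c)$ thus costs nothing further. A faster approach to it can raise the threshold, as (1.3) shows.

### Remark 3.5

By Lemma 2.1, every estimator whose risk is everywhere at most that of $\delta^{JS}$ belongs to $\mathcal D(\eta)$ with $\eta=\min\{1,6/\min(n,p)\}$. Theorem 3.1(i) then bounds $\alpha(\delta)$ below by an absolute constant, whatever $\mu$ is. So the James-Stein rate $\eta\asymp1/\min(n,p)$ is incompatible with recovery on $\Theta(k,\mu)$. Every slower rate is compatible with it, provided $k\to\infty$ and $\liminf\mu/\mu^*>1$.

### Remark 3.6

The thresholding estimators of Zhou and Hwang (2005) and Maruyama (2014) have coordinates
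$$\Big(1-\frac{Cs^2}{\|X\|_r^{2-\nu}|X_i|^\nu}\Big)_+X_i,$$
with $0\le\nu<1$ and $C$ bounded (and $\sigma$ in place of $s$ when it is known). If one coordinate of $\theta$ tends to infinity, the probability that a given zero is estimated as zero tends to $0$. Hence these estimators have $\alpha(\delta)=1$ for all $k$ and $\mu$.

## Numerical Illustration

When $\eta p\to\infty$, the two terms of (1.3) cross at $k\sim2\log(p/\eta)/\log\log p$. With fewer zeros, the risk constraint determines the threshold. The table gives $\mu^*$ for $p=10^6$, where $\sqrt{8\log p}\approx10.5$. These are values of the asymptotic formula, not simulation results.

| | $k=5$ | $k=8$ | $k=11$ | $k=14$ | $k=20$ |
|---|---|---|---|---|---|
| $\eta=1$ | 206.6 | 20.7 | 10.5 | 10.5 | 10.5 |
| $\eta=10^{-3}$ | 2066 | 65.3 | 20.7 | 11.6 | 10.5 |

## Conclusion

The limit $c/(1+c)$ studied by Casella and Hwang (1982) and by Hamdaoui and Mezouar (2017) can be combined with exact minimaxity and with recovery of the zero coordinates. For $3\le k\le p/2$, a uniform risk ratio of at most $(c+\eta)/(1+c)$ is compatible with recovery on $\Theta(k,\mu)$ when $\min(k,\eta n,\eta p)\to\infty$ and $\liminf\mu/\mu^*>1$. It is incompatible when the first condition fails or when $\limsup\mu/\mu^*<1$.

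We have not treated the critical case $\mu/\mu^*\to1$. Our estimator uses $k$ and $\mu$, and its constants were chosen for the proof rather than for practical use. It remains to be seen whether the same threshold can be reached without knowing $\mu$.
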